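# Testing for a constant coefficient of variation without stationarity or mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hypothesis of a constant coefficient of variation in a nonparametric regression whose $d$-dimensional covariates may depend on the past in an arbitrary way. For Hölder smoothness $s>d/2$ we construct an estimate of the $L^2$-distance from this hypothesis that is asymptotically normal under the null, uniformly over all such designs. No stationarity, mixing condition or design density is needed. The estimate is also asymptotically normal under fixed ergodic alternatives, and for independent data the test has the optimal detection rate. We then determine the detection boundary for time series whose covariates have a bounded conditional density. It equals $n^{-(4s+d)/(8s+6d)}$ and lies strictly between the classical rates of testing and of estimation.

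## 1 Introduction

Let the observations $(X_t,Y_t)\in[0,1]^d\times\mathbb R$ follow the nonparametric regression model
$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
in which $\varepsilon_t$ has mean $0$ and variance $1$ given $X_t$ and all earlier observations. The coefficient of variation is constant if
$$H_0:\ m=c\sigma\quad\text{for some unknown constant }c.\tag{1.2}$$
Multiplicative error models and squared ARCH processes have this form.

Dette and Wieczorek (2008) tested (1.2) with a kernel estimate of an $L^2$-distance and proved its asymptotic normality under the null and under fixed alternatives. They require $d=1$, four derivatives of $m$, two derivatives of $\sigma^2$ and of the design density, and eight moments. For time series they add strict stationarity, a rate of absolute regularity and more than 96 moments. With their bandwidths, the null fluctuations of the estimated squared distance are of larger order than $n^{-4/5}$.

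Tests based on empirical processes were later given by Dette, Pardo-Fernández and Van Keilegom (2009), Dette, Marchlewski and Wagener (2012) and Escanciano, Pardo-Fernández and Van Keilegom (2018). They all concern independent or stationary, weakly dependent data. For the related hypothesis of homoscedasticity with independent data, see Kotekal and Kundu (2023) and Feng and Song (2026). Wang and Phillips (2012) allow nearly integrated covariates, but their null is parametric. In linear models, feedback from responses to covariates is known to make inference harder [see Khamaru et al. (2021) and Lin et al. (2023)].

In this paper we obtain both limit theorems for a new statistic, and under the null we impose no condition on the covariate process. We also find the exact order of the smallest detectable distance when the covariates have a bounded conditional density. To our knowledge this rate is new. For $d=1$ and twice differentiable functions, our results need $14/3$ conditional moments. The detectable squared distance is then $n^{-8/9}$ for independent data and $n^{-9/11}$ for dependent data, and neither order can be improved.

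Section 2 introduces the statistic and Section 3 states the results. Section 4 discusses their scope and an ARCH example. All proofs are in Section 5.

## 2 An estimate of the distance from the hypothesis

Put $r=m/\sigma$, $r_t=r(X_t)$ and $\bar r_n=n^{-1}\sum_{t\le n}r_t$. Since the covariates need not have a limiting distribution, we measure the deviation from (1.2) by
$$D_n=\min_c\frac1n\sum_{t=1}^n\frac{\{m(X_t)-c\sigma(X_t)\}^2}{\sigma^2(X_t)}=\frac1n\sum_{t=1}^n(r_t-\bar r_n)^2 .$$
Let $\hat m_t$ and $\hat\sigma_t$ be the estimates of $m(X_t)$ and $\sigma(X_t)$ defined in Section 3. They use only $X_t$ and the earlier observations. We set $\hat r_t=\hat m_t/\hat\sigma_t$ and
$$Z_t=\frac{Y_t}{\hat\sigma_t}-\frac{\hat r_t}{2}\Big\{\frac{(Y_t-\hat m_t)^2}{\hat\sigma_t^2}-1\Big\}.$$
This is a sequential one-step correction [see Luedtke and van der Laan (2016)]. The conditional mean of $Z_t$ equals $r_t$ up to second order terms, so we estimate $c$ and $D_n$ by
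$$\hat c=\frac1n\sum_{t=1}^nZ_t,\qquad \hat D_n=\frac1n\sum_{t=1}^n\{(Z_t-\hat c)^2-(Z_t-\hat r_t)^2\}.$$

To obtain a pivotal null limit we add a kernel term. Let $k=\lfloor n/4\rfloor$, $\Delta_i=Z_{2i-1}-Z_{2i}$ and $J=\lceil \frac{2}{4s+d}\log_2n\rceil$. Let $\Pi_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Its kernel $K_j$ satisfies $K_j(x,x)\le C2^{jd}$. With the convention $0/0=0$, define
$$\hat g_j=\frac1{\sqrt k}\sum_{i=1}^kK_j(X_{2i-1},\cdot)\Delta_i,\qquad h=\frac{\hat g_J}{\|\hat g_J\|_2}+\sum_{j=1}^{J-1}\frac{\hat g_j}{j^2\|\hat g_j\|_2}.$$
For $k<i\le2k$ put $W_i=h(X_{2i-1})/\sqrt k$, except that $W_i=k^{-1/6}$ for the last $\lfloor\sqrt k\rfloor$ indices. Let $\tau$ be the first index with $\sum_{k<i\le\tau}W_i^2\Delta_i^2\ge1$, or $2k$ if there is none. The exceptional weights ensure that this level is reached with high probability, whatever the design. The test statistic is
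$$T_n=\max(\hat D_n,0)+\frac{\log n}{n}[S_n],\qquad S_n=\sum_{k<i\le\tau}W_i\Delta_i ,$$
where $[\cdot]$ denotes truncation to the interval $[-\log n,\log n]$.

Three known devices enter here: stopping at a fixed amount of information [Lai and Siegmund (1983)], splitting a quadratic form between two half samples [Kim and Ramdas (2024)], and adding a nonnegative term that is negligible under the null [Fan, Liao and Yao (2015)].

## 3 Main results

Let $\mathcal H_t$ be generated by the first $t$ observations, let $\mathcal F_t=\sigma(\mathcal H_t,X_{t+1})$, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. The Hölder norm $\|g\|_s$ is the largest supremum norm of the derivatives of order less than $s$, plus the largest Hölder constant with exponent $s-\lceil s\rceil+1$ of the derivatives of order $\lceil s\rceil-1$. Fix $s>d/2$ and $L\ge1$, and put
$$q=\frac{4s-d}{2s-d}>2,\qquad \xi_t=\varepsilon_t-\frac{r_t}{2}(\varepsilon_t^2-1).$$
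We denote by $\mathcal P$ the class of all laws satisfying (1.1) and the following assumptions, and by $\mathcal P_0$ the subclass satisfying (1.2).

* **(A1)** $\|m\|_s\le L$, $\|\sigma\|_s\le L$ and $\sigma\ge1/L$.
* **(A2)** $E_{t-1}\varepsilon_t=0$, $E_{t-1}\varepsilon_t^2=1$ and $E_{t-1}|\varepsilon_t|^{2q}\le L$.
* **(A3)** $E_{t-1}\xi_t^2\ge1/L$.

Within these bounds, the conditional skewness and kurtosis may depend on the whole past.

We now specify the estimates. Choose $\Gamma=\Gamma(s,d,L)$ so that, on $\mathcal P$, the norms $\|m\|_s$ and $\|m^2+\sigma^2\|_s$ are at most $\Gamma$, and $E_{t-1}Y_t^2$ and $E_{t-1}Y_t^4$ are at most $\Gamma^2$. For each $j\ge1$ take a minimal $2^{-j}$-net $\mathcal N_j$ inside the ball $\{\|g\|_s\le\Gamma\}$, for the supremum norm. List the members of all these nets as $g_1,g_2,\dots$. A member $g_i$ of $\mathcal N_j$ receives the tolerance $\gamma_i=2^{-j}$ and the weight $\pi_{i,0}=2^{-j}/|\mathcal N_j|$.

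Given responses $R_t$, define
$$u_{i,t}(y)=\operatorname{sign}(g_i(X_t)-y)\,(|g_i(X_t)-y|-\gamma_i)_+ .$$
The forecast $\hat R_t$ is the smallest $y\in[-\Gamma,\Gamma]$ with
$$\sum_i\pi_{i,t-1}u_{i,t}(y)=0,\tag{3.1}$$
which exists by the intermediate value theorem. With $u=u_{i,t}(\hat R_t)$ and $\lambda=1/(48\Gamma^2)$, the weights are updated by
$$\pi_{i,t}=\pi_{i,t-1}\big[1+\lambda u(R_t-\hat R_t)+\lambda^2u^2\{(R_t-\hat R_t)^2-4\Gamma^2\}\big].\tag{3.2}$$
This combines defensive forecasting [Vovk, Takemura and Shafer (2005)] with the use of nets in online regression [see Rakhlin and Sridharan (2014)]. We let $\hat m_t$ be the forecast of $Y_t$. We let $\hat\sigma_t^2$ be the forecast of $Y_t^2$ minus $\hat m_t^2$, truncated to $[L^{-2},L^2]$.

The first result gives the null distribution for every design.

**Theorem 3.1.** *As $n\to\infty$,*
$$\sup_{P\in\mathcal P_0}\ \sup_{z\in\mathbb R}\Big|P\Big(\frac{n}{\log n}T_n\le z\Big)-\Phi(z)\Big|\to0 .$$

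Hence the test that rejects when
$$\frac n{\log n}T_n>\Phi^{-1}(1-\alpha)\tag{3.3}$$
has exact asymptotic level $\alpha$, uniformly on $\mathcal P_0$. Under fixed alternatives the rate is $\sqrt n$ and there is no bias term.

**Theorem 3.2.** *Uniformly on $\mathcal P$,*
$$\sqrt n(\hat c-\bar r_n)=\frac1{\sqrt n}\sum_{t=1}^n\xi_t+o_p(1),\qquad \sqrt n(\hat D_n-D_n)=\frac2{\sqrt n}\sum_{t=1}^n(r_t-\bar r_n)\xi_t+o_p(1).$$
*In particular, the test (3.3) is consistent whenever $\sqrt nD_n\to\infty$ in probability. If $(X_t,Y_t)$ is stationary and ergodic and $\operatorname{Var}(r_1)>0$, then*
$$\sqrt n(T_n-D_n)\xrightarrow{\mathcal D}\mathcal N\big(0,\,4E[(r_1-Er_1)^2\xi_1^2]\big).$$

For independent data, validity under all designs costs nothing in the rate of detection.

**Theorem 3.3.** *Consider a sequence of laws in $\mathcal P$ under which the observations are i.i.d. with a design density $1/L\le f\le L$. The power of (3.3) tends to one in each of the following cases:*

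*(a) $n^{4s/(4s+d)}\operatorname{Var}(r_1)\to\infty$;*

*(b) $f$ is fixed and $r=c+a_n\delta_0$, where $\delta_0$ is fixed and nonconstant and $\sqrt n\,a_n\to\infty$.*

The rate in (a) is that of Ingster (1993), and Remark 5.4 confirms that it is optimal here.

Our last result gives the detection boundary for time series. Fix an integer $\ell\ge1$, and let $\mathcal P_B$ consist of the laws in $\mathcal P$ with the following property.

* **(B)** For $t>\ell$, the law of $X_t$ given $\mathcal H_{t-\ell}$ has a density bounded by $L$.

The lag $\ell$ allows $X_t$ to contain past responses. The density may change with time and with the past in any way. Put
$$\rho_n=n^{-\frac{4s+d}{8s+6d}} .$$

**Theorem 3.4.** *(a) There is a constant $C=C(s,d,L,\ell)$ such that for all $n\ge2$ and $K>0$ some test $\varphi_n$ satisfies*
$$\sup_{P\in\mathcal P_0}P(\varphi_n=1)+\sup_{P\in\mathcal P_B}P(\varphi_n=0,\ D_n\ge K^2\rho_n^2)\le\frac CK .$$
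*(b) Let $L\ge L_0(s,d)$ and $K_n\to0$. Then every sequence of tests satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_{P\in\mathcal P_0\cap\mathcal P_B}P(\varphi_n=1)+\sup_{P\in\mathcal P_B}P(\varphi_n=0,\ D_n\ge K_n^2\rho_n^2)\Big\}\ge1 .$$
*This remains true if the errors are known to be independent standard normal.*

**Remark 3.5.** Let $K\to\infty$ arbitrarily slowly in (a), and reject when (3.3) holds or $\varphi_n=1$. This single test has exact asymptotic level $\alpha$ under every design, has the power stated in Theorem 3.3, and detects the distance $K\rho_n$ uniformly on $\mathcal P_B$.

## 4 Further discussion

### 4.1 The exponent and the scope of the results

For $s>d/2$ we have
$$\frac{s}{2s+d}<\frac{4s+d}{8s+6d}<\frac{2s}{4s+d}.$$
Thus $\rho_n$ is smaller than the rate of estimation and larger than the rate of testing with independent data.

The following heuristic explains the exponent. Take $N$ random bumps of height $b=N^{-s/d}$. A bounded density can place a fraction $p$ of the covariates within relative distance $p$ of the zeros of the current estimate. The bumps cannot be learned while $npb^2\lesssim N$, and their predictable part cannot be seen while $np(bp)^2\lesssim1$. Equality in both gives $p=N^{-1/2}$ and $npb^2=N=n\rho_n^2$.

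The procedures use $s$ and $L$. Our moment bounds are conditional on the whole past, and (A3) is a uniform nondegeneracy condition. In these respects the assumptions are not implied by those of Dette and Wieczorek (2008). The results are theoretical: the nets are exponentially large, and the test in Theorem 3.4(a) comes from a minimax theorem. We make no claim about finite sample performance or about $s\le d/2$.

### 4.2 Example: ARCH processes

Let $U_t=\sqrt{v(U_{t-1})}\,\zeta_t$, where the $\zeta_t$ are i.i.d. with a positive continuous density, $E\zeta_t^2=1$ and $E|\zeta_t|^{4q}<\infty$. Suppose that $v$ is bounded away from zero, that it has finite Hölder norm on $[0,1]$, and that the chain visits $[0,1]$ infinitely often. Retain the first $n$ pairs $(U_{t-1},U_t^2)$ with $U_{t-1}\in[0,1]$.

By the strong Markov property, this sample satisfies (A1)–(A3) and (1.2) for some $L$, with $m=v$ and $c=\operatorname{Var}(\zeta_1^2)^{-1/2}$. On $[0,1]$, the ratio of the largest to the smallest value of the transition density is bounded uniformly in the starting point. Hence (B) holds with $\ell=2$. Beyond recurrence there is no restriction on the growth of $v$, so chains without moments and null recurrent chains are covered.

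## 5 Appendix: proofs

Constants $C$ depend only on $s,d,L,\ell$ and may change from line to line. We use three classical results.

1. A Hölder ball has a $\gamma$-net in the supremum norm with at most $\exp(C\gamma^{-d/s})$ elements [Kolmogorov and Tikhomirov (1961)].
2. If a martingale difference array satisfies $E\max_i\zeta_{n,i}^2\to0$ and $\sum_i\zeta_{n,i}^2\to v>0$ in probability, then $\sum_i\zeta_{n,i}\to\mathcal N(0,v)$ in distribution [McLeish (1974)].
3. A square integrable martingale with $M_0=0$ satisfies $P(M_n\ge x+y\langle M\rangle_n)\le1/(1+xy)$ for $x,y>0$ [Dubins and Savage (1965)].

The third has the following consequence. Let $a_t$ be bounded and predictable. Let $R_t$ have conditional variance at most $C$ and conditional mean $\beta_t$, where $E\sum\beta_t^2\le C$. Since $2a_t\beta_t\le a_t^2/4+4\beta_t^2$, we get
$$P\Big(\sum_t(2a_tR_t-a_t^2/2)>x\Big)\le C/x .\tag{5.1}$$

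### 5.1 Two lemmas on the estimates

**Lemma 5.1.** *Let $(\mathcal A_t)$ be a filtration, $X_t$ predictable, $R_t$ adapted, and $g$ an $\mathcal A_0$-measurable function with $\|g\|_s\le\Gamma$. Suppose that $E[R_t^2\mid\mathcal A_{t-1}]\le\Gamma^2$ and $E[R_t\mid\mathcal A_{t-1}]=g(X_t)+\beta_t$. Then, for all $\gamma\in(0,1]$,*
$$E\sum_{t\le n}(|\hat R_t-g(X_t)|-2\gamma)_+^2\le C\gamma^{-d/s}+2E\sum_{t\le n}\beta_t^2 .$$

**Proof.** Condition on $\mathcal A_0$. The factor in (3.2) is $F=1+x+x^2-y$, where $x=\lambda u(R_t-\hat R_t)$ and $y=4\Gamma^2\lambda^2u^2\le1/144$. Thus $F\ge1/2$ and $E[x^2\mid\mathcal A_{t-1}]\le y$. By (3.1), the total weight $\sum_i\pi_{i,t}$ is a supermartingale starting at $1$. Jensen's inequality gives $E\log\pi_{i,n}\le0$ for every $i$.

Choose $i$ with $\|g-g_i\|_\infty\le\gamma_i\le\gamma$ and $\log(1/\pi_{i,0})\le C\gamma^{-d/s}$. For this index,
$$u\,(g(X_t)-\hat R_t)\ge u^2,\qquad |u|\ge(|\hat R_t-g(X_t)|-2\gamma)_+ .$$
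Since $\log(1+x+x^2)\ge x-x^2$ for all real $x$, we have $\log F\ge x-x^2-2y$. As $3y=\lambda u^2/4$, this yields
$$E[\log F\mid\mathcal A_{t-1}]\ge\lambda(u^2+u\beta_t)-3y\ge\lambda(u^2/2-\beta_t^2).$$
Summing over $t$ proves the claim. □

Write $Z_t=r_t+\beta_t+\eta_t$, where $\eta_t=Z_t-E_{t-1}Z_t$. Let $e_t=|\hat m_t-m(X_t)|+|\hat\sigma_t-\sigma(X_t)|$, and fix $p_0$ with $1+d/(2s)<p_0<2$.

**Lemma 5.2.** *On $\mathcal P$ we have $|\beta_t|\le Ce_t^2$, $E_{t-1}(\eta_t-\xi_t)^2\le Ce_t^2$ and $E_{t-1}|Z_t|^q\le C$. Moreover,*
$$E\sum_{t\le n}e_t^2\le Cn^{d/(2s+d)}=o(\sqrt n),\qquad E\sum_{t\le n}(e_t^4+\beta_t^2+|\beta_t|^{p_0})\le C .$$

**Proof.** The variable $Z_t$ is a quadratic polynomial in $\varepsilon_t$. Its coefficients are smooth functions of $(m(X_t),\sigma(X_t),\hat m_t,\hat\sigma_t)$ on a compact set, and it equals $r_t+\xi_t$ when $e_t=0$. This gives the second and third bounds. Suppressing arguments,
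$$E_{t-1}Z_t=\frac m{\hat\sigma}-\frac{\hat m}{2\hat\sigma}\Big\{\frac{\sigma^2+(m-\hat m)^2}{\hat\sigma^2}-1\Big\}.$$
The gradient of this expression in $(\hat m,\hat\sigma)$ vanishes at $(m,\sigma)$, which gives the first bound.

Lemma 5.1, applied to $Y_t$ and $Y_t^2$, shows that $E\#\{t\le n:e_t>\gamma\}\le\min(n,C\gamma^{-2-d/s})$. The remaining bounds follow by integrating against $2\gamma\,d\gamma$ and $2p_0\gamma^{2p_0-1}d\gamma$ and using $e_t\le C$. □

### 5.2 Proof of Theorem 3.1

Put $V_i=W_i1\{k<i\le\tau\}$, which is $\mathcal F_{2i-2}$-measurable, and $\beta_i'=\beta_{2i-1}-\beta_{2i}$. Since $\|h\|_\infty\le C2^{Jd/2}\le Cn^{1/3}$, we have $|V_i|\le Cn^{-1/6}$. We first show that, uniformly on $\mathcal P$,
$$A:=E\sum V_i^2=O(1),\qquad E\max_i|V_i\Delta_i|^q\to0,\qquad E\sum|V_i\beta_i'|\to0 .\tag{5.2}$$

By (A3) and Lemma 5.2,
$$E_{2i-1}\Delta_i^2\ge E_{2i-1}\eta_{2i}^2\ge\frac1{2L}-Ce_{2i}^2\ge\frac1{4L}-Ce_{2i}^4 .$$
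The definition of $\tau$ gives $\sum V_i^2\Delta_i^2\le2+\max_i|V_i\Delta_i|^q$. Also,
$$E\max_i|V_i\Delta_i|^q\le CE\sum|V_i|^q\le Cn^{-(q-2)/6}A .$$
Therefore $A/(4L)\le2+o(1)A+Cn^{-1/3}$, which proves the first two claims. The exponent $p_0'$ conjugate to $p_0$ exceeds $2$, so $E\sum|V_i|^{p_0'}\to0$. Hölder's inequality and Lemma 5.2 give the third claim.

If $\sum V_i^2\Delta_i^2<1$, then $\tau=2k$ and $\sum V_i^2\ge\lfloor\sqrt k\rfloor k^{-1/3}\to\infty$. By (5.2) this event has vanishing probability, and the overshoot at $\tau$ is negligible. Hence $\sum V_i^2\Delta_i^2\to1$ in probability.

Now take any sequence of laws in $\mathcal P_0$. The variables $V_i(\Delta_i-\beta_i')=V_i(\eta_{2i-1}-\eta_{2i})$ are martingale differences with respect to $(\mathcal F_{2i})$. Because $|V_i\beta_i'|\le Cn^{-1/6}$, the preceding bounds verify McLeish's conditions with $v=1$. Together with (5.2), this shows $S_n\to\mathcal N(0,1)$ in distribution.

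Finally, $\hat c$ minimizes the sum of squares, so with $a_t=\hat r_t-c$,
$$n\hat D_n\le\sum\{(Z_t-c)^2-(Z_t-\hat r_t)^2\}=\sum\{2a_t(Z_t-c)-a_t^2\}.$$
By (5.1), $n\max(\hat D_n,0)=O_p(1)$. The sequence of laws was arbitrary, so the convergence is uniform. □

### 5.3 Proof of Theorem 3.2

Let $y_t=Z_t-r_t$ and $a_t=\hat r_t-r_t$. Then $\hat c-\bar r_n=\bar y_n$ and
$$n(\hat D_n-D_n)=2\sum(r_t-\bar r_n)y_t-n\bar y_n^2+\sum(2a_ty_t-a_t^2).$$
For any bounded predictable sequence $\kappa_t$, Lemma 5.2 gives $E|\sum\kappa_t(y_t-\xi_t)|=o(\sqrt n)$. We apply this with $\kappa_t=1$, $r_t$ and $a_t$. In addition $E[n\bar y_n^2]\le C$, and $|a_t|\le Ce_t$ implies that $\sum a_t^2$ and $\sum a_t\xi_t$ are $o_p(\sqrt n)$. This proves both expansions.

Consistency follows from $\hat D_n=D_n+O_p(n^{-1/2})$ and $|[S_n]|\le\log n$.

In the ergodic case $D_n\to\operatorname{Var}(r_1)>0$, so $T_n=\hat D_n+o_p(n^{-1/2})$. Since $\bar r_n\to Er_1$, we may replace $\bar r_n$ by $Er_1$ in the expansion. McLeish's theorem then applies to the stationary ergodic martingale differences $(r_t-Er_1)\xi_t$. □

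### 5.4 Proof of Theorem 3.3

It suffices to show that $S_n\to\infty$ in probability. Put $\delta=r-Er_1$ and $\psi=\delta f$. For every bounded function $u$ determined by $\mathcal H_{2i-2}$,
$$E[u(X_{2i-1})(\Delta_i-\beta_i')\mid\mathcal H_{2i-2}]=\langle u,\psi\rangle,\tag{5.3}$$
and the corresponding conditional second moment is at most $C\|u\|_2^2$.

Let $\tau'$ be the number of nonexceptional indices in $(k,\tau]$. Since $\langle1,\psi\rangle=0$, relations (5.2) and (5.3) give
$$S_n=\frac{\tau'}k\sqrt k\,\langle h,\psi\rangle+O_p(1).$$
As $\|h\|_2\le3$, Markov's inequality shows that $P(\tau'\le\gamma k)\le C\gamma$ for $\gamma<1/2$ and large $n$. It remains to prove that $\sqrt k\langle h,\psi\rangle\to\infty$.

Write $\hat g_j=\sqrt k\,\Pi_j\psi+G_j$ and $x_j=\sqrt k\|\Pi_j\psi\|_2$. Let $y_j$ be the coordinate of $G_j$ in the direction of $\Pi_j\psi$, with $y_j=0$ if $x_j=0$. We bound the martingale part of $G_j$ by (5.3), and the part containing the $\beta_i'$ by the Cauchy–Schwarz inequality. This gives $E|y_j|\le C$ and $E\|G_j\|_2\le C2^{jd/2}$. Consider
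$$A_j=\frac{\sqrt k\langle\hat g_j,\psi\rangle}{\|\hat g_j\|_2}=\frac{x_j(x_j+y_j)}{\|\hat g_j\|_2}.$$
We have $|A_j|\le x_j$, and $A_j<0$ only if $|y_j|>x_j$. Thus $A_j\ge-|y_j|$, and the negative terms of $\sqrt k\langle h,\psi\rangle=A_J+\sum_{j<J}j^{-2}A_j$ sum to $O_p(1)$.

If $|y_j|\le x_j/2$, then $A_j\ge x_j^2/(2x_j+2\|G_j\|_2)$. It is therefore enough that $x_j^2\,2^{-jd/2}\to\infty$ for $j=J$ or for some fixed $j$.

In case (a), $\|\delta-\Pi_J\delta\|_2\le C2^{-Js}=o(\|\delta\|_2)$, and hence
$$\|\Pi_J\psi\|_2\|\delta\|_2\ge\langle\psi,\Pi_J\delta\rangle\ge(L^{-1}-o(1))\|\delta\|_2^2 .$$
So $j=J$ works. In case (b), any fixed $j$ with $\Pi_j\{(\delta_0-E\delta_0(X_1))f\}\ne0$ works. □

### 5.5 Proof of Theorem 3.4(a)

Put $N_n=n\rho_n^2=n^{2d/(4s+3d)}$. We first construct a test against any given mixture of alternatives and then apply a minimax theorem. This route, and the use of a convex function of the posterior mean, are familiar from the bandit literature [see Russo and Van Roy (2016) and Lattimore and Szepesvári (2019)]. The main step is the next lemma. It says that a design with bounded density cannot keep sampling where the signal is present but its posterior mean is nearly zero.

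**Lemma 5.3.** *Let $\mathbb X\subset[0,1]^d$ have $n^d$ points, and let $(\mathcal A_t)$ be a filtration with at most $n'$ steps. Let $\delta$ be an $\mathcal A_0$-measurable function, $X_t\in\mathbb X$ predictable and $R_t$ adapted, all countably valued. Assume*
$$\|\delta\|_s\le C,\quad E[|R_t|^q\mid\mathcal A_{t-1}]\le C,\quad E[R_t\mid\mathcal A_{t-1}]=\delta(X_t)+\beta_t,\quad E\sum\beta_t^2\le C .$$
*Put $\mathcal G_t=\sigma(X_i,R_i:i\le t)$ and $\mathcal G_t^-=\sigma(\mathcal G_{t-1},X_t)$, and assume $P(X_t=x\mid\mathcal G_{t-1})\le Ln^{-d}$ for all $x$. Define*
$$\mu_t=E[\delta(X_t)\mid\mathcal G_t^-],\qquad v_t=E[\delta(X_t)^2\mid\mathcal G_t^-]^{1/2},\qquad N=N_{n'} .$$
*Then*
$$E\sum_t(v_t^2-CN\mu_t^2)_+\le C(N+\log n).$$

**Proof.** Define $\nu_t(x)=E[\delta(x)\mid\mathcal G_t]$, $w_t(x)=E[\delta(x)^2\mid\mathcal G_t]^{1/2}$ and $\bar\beta_t=E[\beta_t^2\mid\mathcal G_t^-]^{1/2}$.

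*Step 1: the effect of observing $X_t$.* We claim that
$$E\sum\{\mu_t-\nu_{t-1}(X_t)\}^2\le C,\qquad E\sum\{v_t-w_{t-1}(X_t)\}^2\le C\log n .\tag{5.4}$$
A Hölder ball is bounded in the Sobolev space of any order in $(d/2,s)$, and point evaluations are uniformly bounded functionals on that space. Projecting onto their span, we can write $\delta(x)=\vartheta^\top k_x$ for $x\in\mathbb X$. Here $\vartheta$ is a random vector in $\mathbb R^{n^d}$ with $|\vartheta|\le1$, and the $k_x$ are fixed vectors with $|k_x|\le C$.

The conditional means of $\vartheta$ along $\mathcal G_0\subset\mathcal G_1^-\subset\mathcal G_1\subset\cdots$ form a bounded martingale. Orthogonality of its increments gives the first bound.

For the second bound, let $A_0,A_1,\dots$ be the conditional means of $\vartheta\vartheta^\top$ along the same filtration. Positive definite matrices satisfy the following form of Klein's inequality:
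$$\operatorname{tr}(A^{1/2}-B^{1/2})^2\le\operatorname{tr}(A\log A-A\log B-A+B).$$
To see this, apply $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ to each pair of eigenvalues, multiply by the squared inner product of the eigenvectors, and sum.

We use the inequality with $A=A_i+\gamma I$ and $B=A_{i-1}+\gamma I$. By the martingale property, the expected right-hand sides telescope. Letting $\gamma\to0$ and using $\operatorname{tr}A_i\le1$, we obtain
$$E\sum_i\operatorname{tr}(A_i^{1/2}-A_{i-1}^{1/2})^2\le-\operatorname{tr}(A_0\log A_0)\le1+d\log n .$$
The conditional root mean square of $\delta(x)$ is $|A_i^{1/2}k_x|$, so (5.4) follows.

*Step 2: large values of $v_t$.* Let $b_0=N^{-s/d}$. Lemma 5.1, with a suitable $\Gamma$, provides $\mathcal G_t^-$-measurable forecasts $\hat R_t$ such that $E\sum y_t^2\le CN$, where
$$y_t=E[(|\hat R_t-\delta(X_t)|-2b_0)_+^2\mid\mathcal G_t^-]^{1/2}.$$
The conditional standard deviation of $\delta(X_t)$ is at most $2b_0+y_t$. Hence $v_t\le|\mu_t|+2b_0+y_t$, and $v_t>4b_0$ implies $v_t^2\le8\mu_t^2+8y_t^2$.

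*Step 3: reduction to a count.* For $b\in\{4b_0,2b_0,b_0,b_0/2,\dots\}$ put $a=b/(16\sqrt N)$. Let $G_t=G_t(b)$ be the set of points $x$ of positive probability given $\mathcal G_{t-1}$ for which $X_t=x$ entails
$$b/2<v_t\le b,\qquad w_{t-1}(x)\le2b,\qquad|\nu_{t-1}(x)|+\bar\beta_t\le a .$$
This set is $\mathcal G_{t-1}$-measurable. If $b/2<v_t\le b$ but $X_t\notin G_t$, then
$$v_t^2\le\{v_t-w_{t-1}(X_t)\}^2+CN\big[\mu_t^2+\{\mu_t-\nu_{t-1}(X_t)\}^2+\bar\beta_t^2\big].$$
In view of Steps 1 and 2, it remains to prove
$$\sum_bb^2\,E\#\{t:X_t\in G_t(b)\}\le CN .\tag{5.5}$$

*Step 4: an occupation bound.* Fix $b$ and $x\in\mathbb X$, and put $z_t(x)=\nu_t(x)-\nu_{t-1}(x)$. Let $T$ be the first time with $w_T(x)\le2b$. Then $x\in G_t$ implies $t>T$, and
$$E\sum_{t>T}z_t(x)^2\le E[\delta(x)^2;\,T<\infty]\le4b^2 .$$
Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=1_{[-2a,2a]}$. This function is convex and $0\le\phi(y)\le2a|y|$. For $|y|\le a$ it satisfies
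$$\phi(y+z)-\phi(y)-\phi'(y)z\ge\tfrac12\min(z^2,a|z|).$$
We sum the increments of $\phi(\nu_t(x))$ over $t>T$, as in Tanaka's formula. The linear terms have mean zero, so
$$E\sum_t1\{x\in G_t\}\min(z_t^2,a|z_t|)\le4a\,E[|\delta(x)|;\,T<\infty]\le8ab .$$
The exponent conjugate to $q$ is $q'=2-d/(2s)$, and $|z|^{q'}\le b^{q'-1}|z|+b^{q'-2}z^2$. Consequently,
$$E\sum_t1\{x\in G_t,|z_t|\le a\}z_t^2\le8ab,\qquad E\sum_t1\{x\in G_t,|z_t|>a\}|z_t|^{q'}\le12b^{q'} .\tag{5.6}$$

*Step 5: observations in $G_t$ move the posterior mean.* Partition $[0,1]^d$ into $J_b\le Cb^{-d/s}$ equal cubes of side at most $(\gamma b)^{1/s}$, where $\gamma$ is a small constant chosen below. Let $P_t$ be the law of $X_t$ given $\mathcal G_{t-1}$, restricted to $G_t$. For a cube $Q$ with $P_t(Q)>0$, write $\operatorname{av}_QF=P_t(Q)^{-1}\int_QF\,dP_t$.

The polynomials of degree less than $s$, with the norm $\operatorname{av}_Q|\cdot|$, form a space of dimension at most $d_0=d_0(s,d)$. By Auerbach's lemma it has a basis of unit vectors $f_i$ whose coordinate functionals have norm one. Thus $|f(x)|\le\sum_i|f_i(x)|\operatorname{av}_Q|f|$ for every such polynomial $f$ and every $x\in Q\cap G_t$. By Markov's inequality, the points $x$ with
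$$|f(x)|\le2d_0\operatorname{av}_Q|f|\quad\text{for all such }f\tag{5.7}$$
carry at least half of the mass $P_t(Q)$.

Given $p>0$, call $x\in Q\cap G_t$ regular if (5.7) holds and $P_t(Q)\ge p/J_b$. Let $M$ be the expected number of $t$ for which $X_t$ is regular. Then
$$E\#\{t:X_t\in G_t\}\le2M+n'p .\tag{5.8}$$

Since $R_t$ is $\mathcal G_t$-measurable and $\mathcal G_t^-\subset\mathcal A_{t-1}$, we have
$$\kappa_t(x):=E[z_t(x)R_t\mid\mathcal G_t^-]=E\big[\{\delta(x)-\nu_{t-1}(x)\}\{\delta(X_t)+\beta_t\}\mid\mathcal G_t^-\big].$$
If $X_t\in G_t$, it follows that $\|\kappa_t\|_s\le Cb$ and $\kappa_t(X_t)\ge b^2/4-ab-a^2\ge b^2/8$. On the cube $Q_t$ containing $X_t$, the function $\kappa_t$ is within $C\gamma b^2$ of its Taylor polynomial. For small enough $\gamma$, (5.7) therefore gives $\operatorname{av}_{Q_t}|\kappa_t|\ge b^2/C$ whenever $X_t$ is regular.

Define a measure $\mathbb M$ of total mass $M$ by
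$$\int F\,d\mathbb M=E\sum_t1\{X_t\text{ regular}\}\operatorname{av}_{Q_t}F_t .$$
We have just shown that $b^2M\le C\int|R_t||z_t|\,d\mathbb M$. The moment assumption gives $\int|R_t|^q\,d\mathbb M\le CM$. The density bound gives, for $F\ge0$,
$$\int F\,d\mathbb M\le\frac{LJ_b}{p}\max_{x\in\mathbb X}E\sum_t1\{x\in G_t\}F_t(x).$$
We split the integral according to whether $|z_t|\le a$, and apply Hölder's inequality and (5.6). This yields
$$b^2M\le CM^{1/2}\Big(\frac{J_bab}{p}\Big)^{1/2}+CM^{1/q}\Big(\frac{J_b}{p}\Big)^{1/q'}b .$$
Solving for $M$ and using $b\le4b_0$, we find
$$b^2M\le\frac{CJ_b}{p}\Big(\frac ab+b^{d/(2s)}\Big)\le\frac{CJ_b}{p\sqrt N}.$$
We insert this in (5.8) and minimize over $p>0$, which gives
$$b^2E\#\{t:X_t\in G_t\}\le C\big(n'b^{2-d/s}N^{-1/2}\big)^{1/2}.$$
Because $s>d/2$, these bounds form a geometric series. Because $n'b_0^2=N^{3/2}$ and $b_0^{-d/s}=N$, its sum is at most $CN$. This proves (5.5). □

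**A test against a given mixture.** Let $X_t^\circ$ be the centre of the grid cube of side $1/n$ containing $X_t$, and let $Z_t^\circ=\lfloor nZ_t\rfloor/n$. Then $|r(X_t^\circ)-r_t|\le Cn^{-1/2}$. Let $c_l$ be the mean of $Z_1^\circ,\dots,Z_{2^l}^\circ$, truncated to $[-L^2,L^2]$. Lemma 5.2 gives $E(c_l-\bar r_{2^l})^2\le C2^{-l}$.

For each $l$ with $\ell N_n\le2^l<n$, divide the times $2^l<t\le\min(2^{l+1},n)$ into $\ell$ blocks $I$ according to their residues modulo $\ell$. On these blocks put $R_t=Z_t^\circ-c_l$ and $\delta_l=r-c_l$. For $j<j'$ we have $j'D_{j'}\le jD_j+\sum_{j<t\le j'}(r_t-\bar r_j)^2$. Iterating this inequality gives
$$nD_n\le3\sum_I\sum_{t\in I}\delta_l(X_t^\circ)^2+V,\qquad V\ge0,\quad EV\le CN_n .\tag{5.9}$$

Let $\bar P$ be a finite mixture of laws in $\mathcal P_B$. Lemma 5.3 applies to $(X_t^\circ,R_t)_{t\in I}$ with $\delta=\delta_l$ and $n'=2^l$. Here the $\sigma$-field preceding time $t$ is $\mathcal F_{t-1}$, enlarged by the mixing index. The moment and bias conditions follow from Lemma 5.2. The density condition follows from (B), because the earlier data of the block are $\mathcal H_{t-\ell}$-measurable. Also $\log n\le CN_{2^l}$.

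The posterior means $\mu_t$ under $\bar P$ are bounded functions of the rounded data, and we set them to zero on histories of probability zero. For $x\ge1$ put $x_l=x(N_n/N_{2^l})^{1/4}$, so that
$$\sum_l1/x_l\le C/x,\qquad\sum_lx_l^2N_{2^l}\le Cx^2N_n .$$
We reject if $\sum_{t\in I}(2\mu_tR_t-\mu_t^2)>x_l$ for some block $I$.

Under any law in $\mathcal P_0$ we have $E\sum_{t\in I}(E_{t-1}R_t)^2\le C$. By (5.1), the rejection probability is at most $C/x$.

Under $\bar P$ we write
$$\sum_{t\in I}(2\mu_tR_t-\mu_t^2)=\frac12\sum_{t\in I}\mu_t^2-\sum_{t\in I}\{2\mu_t(\mu_t-R_t)-\mu_t^2/2\}$$
and apply (5.1) to the last sum, in the filtration $(\mathcal G_t^-)$. Outside an event of probability $C/x_l$, acceptance implies $\sum_{t\in I}\mu_t^2\le4x_l$.

The indicator $\chi_t$ of the event $\sum_{i\in I,\,i\le t}\mu_i^2\le4x_l$ is $\mathcal G_t^-$-measurable. Lemma 5.3 therefore gives
$$E\sum_{t\in I}\chi_t\delta_l(X_t^\circ)^2=E\sum_{t\in I}\chi_tv_t^2\le Cx_lN_{2^l}.$$
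By Markov's inequality, outside an event of probability $C/x_l$, acceptance implies $\sum_{t\in I}\delta_l(X_t^\circ)^2\le x_l^2N_{2^l}$. Summing over the blocks and using (5.9), we obtain
$$\bar P(\text{accept},\ nD_n\ge Cx^2N_n)\le C/x .$$
We choose $x$ with $Cx^2=K^2$. If this gives $x<1$, the assertion of the theorem is trivial for a large enough constant.

**A single test.** The rounded data range over a countable set. The $[0,1]$-valued functions $\varphi$ on this set with $\sup_{\mathcal P_0}E\varphi\le C/K$ form a convex set, which is compact under pointwise convergence. The risk
$$\bar E\big[(1-\varphi)1\{D_n\ge K^2\rho_n^2\}\big]$$
is affine in $\varphi$ and in the mixing distribution, and continuous in $\varphi$. For such a function, the minimum over $\varphi$ and the supremum over finite mixtures can be interchanged [Fan (1953)]. Hence a single $\varphi$ has risk at most $C/K$ on all of $\mathcal P_B$. Passing to $\varphi_n=1\{\varphi>1/2\}$ at most doubles both errors. □

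### 5.6 Proof of Theorem 3.4(b)

Designs steered by a running estimate were used for lower bounds in linear models by Khamaru et al. (2021). Here the steering must respect a density bound.

Fix a small $\kappa\in(0,1/4]$ and put
$$M=\lceil n^{2/(4s+3d)}\rceil,\quad N=M^d,\quad p=N^{-1/2},\quad b=\kappa M^{-s},\quad k=np/N .$$
Then $N\sim n\rho_n^2$, $kb^2\le\kappa^2$ and $kb^2\to\kappa^2$.

Let $\phi:(0,1)^d\to\mathbb R^2$ be smooth and compactly supported, with $|\phi|\le1$ and $\phi(x)=(\cos6\pi x_1,\sin6\pi x_1)$ on the core $[1/3,2/3]^d$. Divide $[0,1/2]^d$ into $N$ equal cubes, and let $\phi_j$ be the rescaled copy of $\phi$ on cube $j$. Take $\theta_1,\dots,\theta_N$ independent and uniform on the unit circle, and set
$$\delta_\theta=b\sum_j\theta_j^\top\phi_j .$$
Then $\|\delta_\theta\|_s\le C\kappa$. Let $\sigma=1$ and let the errors be independent standard normal. Under $P_0$ we take $m=1$, and under $P_\theta$ we take $m=1+\delta_\theta$. Write $\bar P$ for the mixture of the $P_\theta$.

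All these laws use the same design rule. With probability $1-p$, the point $X_t$ is uniform outside $[0,1/2]^d$. Otherwise we draw a cube $j$ uniformly and choose a unit vector $u$ orthogonal to the current posterior mean of $\theta_j$. This mean is the function of the earlier data in cube $j$ given by the prior and the Gaussian likelihood. Then $X_t$ is uniform on the part of the core of cube $j$ where $\phi_j$ and $u$ form an angle of at most $\pi p$.

That part has volume $6^{-d}p/N$, so the conditional density of $X_t$ is at most $6^d$. All the laws therefore belong to $\mathcal P_B$ when $L\ge L_0(s,d)$.

*The mixture is close to the null.* Under $\bar P$, the conditional law of $Y_t$ given $\mathcal F_{t-1}$ is a location mixture of normal laws. Let $\delta,\delta'$ be independent posterior draws of $\delta_\theta(X_t)$. The $\chi^2$-divergence of this mixture from $\mathcal N(1,1)$ is
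$$Ee^{\delta\delta'}-1\le(E\delta)^2+b^4 .$$
The divergence vanishes outside the cubes, and inside them the design ensures $|E\delta|\le\pi bp$. The design rule is common to both laws, so the chain rule gives
$$KL(\bar P,P_0)\le np(\pi^2b^2p^2+b^4)\le\kappa^2(\pi^2+Nb^2)\le11\kappa^2 .$$
By Pinsker's inequality, the total variation distance is at most $3\kappa$.

*The alternatives are separated.* Since $k$ grows as a power of $n$, every cube is drawn between $k/2$ and $2k$ times with probability tending to one. Condition on such a sequence of draws. The cubes then evolve independently.

Compare the joint law of $\theta_j$ and the data in cube $j$ with the law obtained when the responses are $\mathcal N(1,1)$ regardless of $\theta_j$. The Kullback–Leibler divergence is at most $kb^2\le\kappa^2$. Under the second law, the variable $(\theta_j^\top\phi_j(X_t))^2\in[0,1]$ has mean $1/2$ at each visit. By Pinsker's inequality, its mean under the first law is at least $1/4$.

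The sums of these variables over the individual cubes are independent, lie in $[0,2k]$, and have mean at least $k/8$. Chebyshev's inequality gives $\sum_t\delta_\theta(X_t)^2\ge Nkb^2/16$ with probability tending to one. At most $2np\le n/2$ of the terms are nonzero, so the Cauchy–Schwarz inequality yields
$$nD_n\ge\tfrac12\sum_t\delta_\theta(X_t)^2\ge(1+o(1))\,\kappa^2n\rho_n^2/32 .$$
The sum of the two errors in (b) is therefore at least $1-3\kappa-o(1)$. Letting $\kappa\to0$ completes the proof. □

**Remark 5.4.** The classical argument shows that the rate in Theorem 3.3(a) is optimal. Use the same prior with independent uniform covariates and $M=\lceil n^{2/(4s+d)}\rceil$. Then $\operatorname{Var}(r_1)\ge b^2/C$, while Hoeffding's lemma gives
$$1+\chi^2(\bar P,P_0)=E\Big(\int e^{\delta_\theta\delta_{\theta'}}\Big)^n\le\exp\Big(nb^4+\frac{n^2b^4}{2N}\Big)\le e^{\kappa^4/2+o(1)} .$$
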